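# Limits of Generic Bounds for Time-Series Constraints That Compare Values Two or More Steps Apart

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arafailova, Beldiceanu and Simonis obtain sharp bounds on the number of occurrences of a pattern in a time series from one formula and a few characteristics of the pattern. Their patterns compare adjacent values. We show that this approach cannot be extended to all patterns that compare values $p$ steps apart, for any $p\ge2$, even if the words of a pattern all have the same length $\omega$. For formulae built from integer arithmetic and comparisons, every valid bound in the series length $n$ and the domain limits may be off by $n^{1-\varepsilon}$ infinitely often. With arbitrary domain-dependent characteristics of logarithmic bit length, the best worst-case error is $\Theta(\omega)$ for fixed $p$. It is undecidable whether a given closed-form bound is valid, and whether a sharp one exists.

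## 1 Introduction

A *time series* is a finite sequence of integer measurements, such as the hourly load of a power plant. A *time-series constraint* [4] first turns the series into a word over $\{<,=,>\}$, its *signature*, by comparing each value with the next one. It then restricts some quantity attached to the occurrences of a regular expression $\sigma$ in this word. The basic example is $\mathrm{NB}\_\sigma$, which counts the occurrences.

Arafailova, Beldiceanu and Simonis [1], building on [2], showed that sharp bounds for such constraints can be derived generically. Under hypotheses on $\sigma$, their Theorem 2 gives the largest number of occurrences as one formula. Its arguments are the length $n$, the domain $[\ell,u]$, and four *characteristics* of $\sigma$, two of which may depend on the domain. The formula counts *restarts*: a monotone stretch eventually reaches the end of the domain, and returning to the other end loses occurrences.

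One may also wish to compare a measurement with the one taken $p$ steps later, for instance at the same hour of the next day. We call $p$ the *lag*, so that [1] is the case $p=1$. Lag $2$ is already present in ordinal patterns of three consecutive values [5]. A larger lag only interleaves independent subseries, so one might expect similar formulae.

The contribution of this paper is to show that such formulae do not exist in general, and to measure by how much they must fail. For every $p\ge2$, Theorem 1 constructs a regular expression whose sharp bound is a restart formula plus a term recording the behaviour of an arbitrary two-head automaton. All words of this expression have the same length $\omega$. We derive the following results, where a formula uses integer arithmetic and comparisons, and $D=u-\ell+1$.

1. For one such $\sigma$, every valid upper bound given by a formula in $n,\ell,u$ is too large by at least $n^{1-\varepsilon}$ infinitely often.
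2. Suppose that a fixed formula may use any characteristics of $\sigma$ and of the domain. Characteristics of $O(\log D)$ bits, for fixed $\sigma$ and $p$, always achieve an error below $\omega+p$. Reducing the error below a certain constant fraction of $\omega$ can require $\Omega(D^{1/2-\varepsilon})$ bits.
3. Validity, sharpness and existence of a closed-form bound are undecidable. For one fixed $\sigma$, evaluating the sharp bound on binary inputs is PSPACE-complete.

These lower bounds concern $p\ge2$ only, and do not affect the bounds of [1].

The closest work after [1] derives domain-independent invariants from cycles of weighted digraphs [3]. We know of no earlier lower bound on formulae for signatures with a lag. Among quantitative extensions of regular languages, the comparison of max-plus automata is undecidable [6, 7], but this uses a maximum over many runs on the same word. Here the value of a word is a plain count of factors, and the difficulty comes from the domain size.

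We borrow several classical ideas. Multiplying by transferring a value between two counters is due to Minsky [8]. Clocks that wrap around appear in [9], and tapes are simulated by heads on a unary input in [10]. Restricting a computation with floors to an arithmetic progression follows [11, 12]. The new ingredient is a finite set of words that makes every series with a prescribed number of occurrences carry out an exact computation, although a comparison says nothing about the size of a step.

The remaining sections are as follows.

- Section 2 defines signatures with a lag, and formulae.
- Section 3 gives the construction and its sharp bound.
- Section 4 proves the lower bounds on the error of a formula, and a matching upper bound.
- Section 5 treats undecidability and complexity.
- Section 6 collects the results and transfers them to related constraints.

## 2 Background

We first define the constraints, and then the language in which bounds are written. We write $\mathbf 1(E)$ for $1$ if $E$ holds and for $0$ otherwise.

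### 2.1 Time-Series Constraints with a Lag

Consider a time series $\langle X_1,\dots,X_n\rangle$ over an integer interval $[\ell,u]$ with $D=u-\ell+1\ge2$ values.

**Definition 1.** The *signature of lag $p$* is the word $S_1\cdots S_{n-p}$, where $S_i$ is ‘<’, ‘=’ or ‘>’ according to whether $X_i$ is less than, equal to, or greater than $X_{i+p}$. A word is *feasible* if it is the signature of a time series over $D$ values.

A factor of a feasible word is feasible, and appending ‘=’ preserves feasibility.

**Example 1.** The signature of lag $2$ of $\langle0,2,1,2,2,0,0\rangle$ is ‘<=<>>’. Its odd letters describe $\langle0,1,2,0\rangle$, and its even letters describe $\langle2,2,0\rangle$. △

A regular expression $\sigma$ has *fixed length* if all words of its language $\mathcal L_\sigma$ have the same length $\omega$, its *width*. No occurrence of such a $\sigma$ contains another, so $\mathrm{NB}\_\sigma$ counts all of them.

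A *window* of a word is a factor of length $\omega$ at a given position. We always assume $n\ge p+\omega$, so that the signature has
$$m=n-p-\omega+1\ge1$$
windows. The *cost* of a word is the number of its windows outside $\mathcal L_\sigma$. The sharp upper bound $\overline N(n,D)$ on the number of occurrences is therefore $m$ minus the least cost of a feasible word of length $n-p$.

### 2.2 Formulae

**Definition 2.** A *formula of size $s$* is a sequence of $s$ operations, each applied to inputs, integer constants or earlier results. The operations are $a+b$, $a-b$, $ab$, $\mathbf 1(a<b)$ and $\lfloor a/b\rfloor$, the last being $0$ when $b=0$. A *closed form* is a formula whose inputs are $n,\ell,u$. A *generic formula* may also have *characteristics* as inputs, that is, arbitrary integer-valued functions of $\sigma,\ell,u$.

Minima, maxima, remainders and case distinctions each take a constant number of operations. Hence Theorem 2 of [1] is a generic formula in this sense.

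**Example 2.** For $p=1$ and $\sigma=$ ‘<’, that theorem gives $\overline N=m-\lfloor m/D\rfloor$. Each restart loses one window. △

## 3 From Ring Automata to Regular Expressions

A subseries that restarts as rarely as possible must climb by exactly one at each increase, and must restart only from the top of the domain to the bottom. It then behaves like a head moving around a ring of $D$ cells. This section turns an automaton with two such heads into a regular expression, computes the sharp bound, and shows that two heads can simulate a tape.

### 3.1 Ring Automata

**Definition 3.** A *ring automaton* is a finite digraph without loops, with two distinct vertices $v_{\rm in}$ and $v_{\rm out}$. Each vertex $v$ has a *head* $\mathrm{hd}(v)\in\{0,1\}$ and a *letter*, ‘<’ or ‘>’. The letter of $v_{\rm in}$ is ‘<’.

On a ring of size $D$, both heads have positions in $[0,D-1]$. A vertex with letter ‘<’ moves its head from a position $i<D-1$ to $i+1$. A vertex with letter ‘>’ moves its head from $D-1$ to $0$, which we call a *wrap*.

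**Definition 4.** A *run* is a path, possibly with repeated vertices, that can be executed from some positions of the heads. A *full run* begins with $v_{\rm in}$ and takes the heads from $(0,0)$ to $(D-1,D-1)$. It has $j$ *laps* if it contains $j-2$ wraps, in which case it has $jD-2$ vertices. We denote by $\mathcal A$ the set of pairs $(D,j)$ for which some full run with $j$ laps ends in $v_{\rm out}$.

We call the heads $x$ and $y$, and describe ring automata by nondeterministic finite-state programs. Their only instruction advances a head and branches on whether it wrapped. The vertices are the transitions of the program, duplicated according to the parity of the number of moves made, which removes loops. The first and the last move have vertices of their own.

**Property 1.** A ring automaton has the *full-run* property if it has a full run with $j$ laps for all $D\ge2$ and $j\ge2$.

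This property can always be enforced. Add two new vertices for each combination of a head and a letter, all arcs between distinct new vertices, and arcs from $v_{\rm in}$ to the new vertices. No new vertex leads to $v_{\rm out}$, so $\mathcal A$ is unchanged.

### 3.2 The Regular Expression of a Ring Automaton

Consider a ring automaton with $\nu$ vertices, a lag $p\ge2$ and an integer $C\ge1$, which will be the cost of a wrap. Put
$$\lambda=pC\,4^{\nu+1},\qquad \pi(v)=pC\,4^{i}+\mathrm{hd}(v)\quad\text{for the $i$-th vertex } v,\ 1\le i\le\nu .$$
Then $\lambda\ge128C$ and $2C<\pi(v)\le\lambda/4+1\le\lambda-2C$.

The *block* $\mathrm{blk}(v)$ is the word of length $\lambda$ with the letter of $v$ at position $\pi(v)$ and ‘=’ elsewhere. Letters other than ‘=’ are called *marks*.

**Definition 5.** The *code word* of a path $v_1\cdots v_k$ with $k\ge2$ is
$$(=)^{\,6\lambda-C\cdot\mathbf 1(v_1\ne v_{\rm in})}\ \ \mathrm{blk}(v_1)\cdots\mathrm{blk}(v_k)\ \ (=)^{\,6\lambda-C\cdot\mathbf 1(v_k\ne v_{\rm out})}.$$
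A word is *well formed* if it is a factor of a code word.

**Definition 6.** Let $\omega=10\lambda+C$. The *regular expression of the automaton* is the disjunction of all well-formed words of length $\omega$ that have no ‘>’ among their $C$ middle letters, at positions $5\lambda+1,\dots,5\lambda+C$.

The code words form a regular language, so this expression can be computed from the automaton. We use two facts about a code word.

**(F1)** The distance between two consecutive marks lies strictly between $C$ and $2\lambda$, and determines their two vertices.

Indeed, this distance is $\lambda+\pi(v')-\pi(v)$ with $v\ne v'$. The numbers $4^{i'}-4^i$ with $i\ne i'$ are distinct multiples of $4$. After multiplication by $pC$ they are at least $8$ apart, and the heads change each by at most $1$.

**(F2)** Two marks have positions congruent modulo $p$ if and only if their vertices have the same head.

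This holds because $p$ divides $\lambda$ and $\pi(v)\equiv\mathrm{hd}(v)\pmod p$. It is here that $p\ge2$ is essential. By (F2), the code word of a run is feasible: give the variables of two residue classes the current positions of the two heads, and keep all other variables constant.

### 3.3 Structure of a Feasible Word

The first two lemmas cut an arbitrary word into well-formed pieces. The third bounds the length of a feasible piece in terms of its cost.

**Lemma 1.** *Let $L=9\lambda+1$. A word of length at least $L$ is well formed if all its factors of length $L$ are well formed.*

*Proof.* In a code word, every stretch of ‘=’ is shorter than $7\lambda$, and a stretch between two marks is shorter than $2\lambda$. A code word has at least two marks. Hence a well-formed word with at most one mark is shorter than $9\lambda$.

We use induction on the length of the word $w$, the case $|w|=L$ being trivial. Let $w'$ be $w$ without its last letter, and let $w''$ be the suffix of $w$ of length $L$. They are factors of the code words of some paths $P'$ and $P''$. They share $9\lambda$ letters, and therefore two consecutive marks. By (F1), these marks come from the same arc $(v,v')$ in both paths.

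Follow $P'$ up to this occurrence of $v$, and then $P''$ from this occurrence of $v'$. The resulting code word agrees with that of $P'$ up to the second mark, and with that of $P''$ from the first mark on. It therefore contains $w$. □

A window that is not well formed is *faulty*. The other windows form maximal groups of consecutive windows. The factor covered by such a group is a *piece*.

**Lemma 2.** *Consider a word with $\varphi$ faulty windows and $g$ pieces. Every piece is well formed, and $\varphi\ge\lambda(g-1)$.*

*Proof.* Each factor of length $L$ of a piece lies in one of its windows, so Lemma 1 gives the first claim.

Between two consecutive groups there is a faulty window. By Lemma 1, it has a factor of length $L$ that is not well formed. The starting positions from which $\omega$ letters cover this factor form an interval of $\omega-L+1\ge\lambda$ integers. This interval meets neither group, so it lies entirely between them. □

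**Lemma 3.** *Consider a feasible well-formed word $w$ with $m\ge1$ windows and cost $\kappa$. There is an integer $R$ with $0\le R\le\kappa/C$ such that:*

*(i) $m+C-1\le\lambda D(R+2)-C\cdot\mathbf 1\big((D,R+2)\notin\mathcal A\big)$.*

*(ii) If $T\ge1$ and no run on the ring of size $D$ has $T$ vertices, then $m\le\lambda D(R+4)\,T/(T+1)$.*

*Proof.* For $c\in[1,C]$, the $c$-th *core* consists of the $m$ letters of $w$ starting at position $5\lambda+c$. By (F1), a window has at most one mark among its middle letters. Hence $\kappa$ is the sum, over the $C$ cores, of their numbers of ‘>’. Fix a core $c$ in which this number $R$ is at most $\kappa/C$, and let $k$ be its number of marks.

View $w$ inside the code word of a path $P$. At least $5\lambda+c-1$ letters precede the core, and at least $5\lambda+C-c$ follow it. If $k=0$, the core lies in one stretch of ‘=’, so $m<2\lambda$ and both claims hold. Assume now that $k\ge1$.

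**Step 1: counting the marks.** Take a time series over $[0,D-1]$ with signature $w$. By (F2), the marks of one head are the successive changes $X\to X'$ of one subseries. Define the *advance* of a mark as $X'-X$ for ‘<’, and as $D+X'-X$ for ‘>’. The advance is at least $1$, with equality exactly when the change is a move on the ring.

The advances in the core add up to $RD$ plus, for each head, its last value minus its first value. So if $k'$ marks of the core have an advance greater than $1$, then
$$k+k'\le(R+2)D-2. \tag{1}$$
If $k=(R+2)D-2$, then all advances equal $1$, and both heads go from $0$ to $D-1$.

**Step 2: the two ends.** Let $a$ be the number of letters of the core before the block of its first mark.

- If this is the first block of $P$, then $a\le\lambda-(c-1)-C\cdot\mathbf 1(v_1\ne v_{\rm in})$.
- Otherwise the mark of the preceding block is outside the core, so $a\le\lambda-2C\le\lambda-(c-1)-C$.

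In the same way, at most $\lambda-(C-c)$ letters of the core follow the block of its last mark. This bound drops by $C$ unless that block is the last one and $P$ ends in $v_{\rm out}$. Adding the $k$ blocks gives
$$m+C-1\le\lambda(k+2). \tag{2}$$
The right-hand side can be lowered by $C$ unless the core contains all marks of $P$ and $P$ leads from $v_{\rm in}$ to $v_{\rm out}$.

[Proof of (i)] By (1) and (2), $m+C-1\le\lambda D(R+2)$. Suppose that the two sides differ by less than $C$. Then $k=(R+2)D-2$, the core contains all marks of $P$, and $P$ leads from $v_{\rm in}$ to $v_{\rm out}$. By Step 1, $P$ is a full run with $R+2$ laps, so $(D,R+2)\in\mathcal A$.

[Proof of (ii)] Any $T$ consecutive marks of advance $1$ would form a run, so $k'\ge\lfloor k/T\rfloor$. Then (1) gives $k\le(R+2)DT/(T+1)$. The claim follows from (2), since $DT/(T+1)\ge1$. □

### 3.4 A Sharp Upper Bound on the Number of Occurrences

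**Theorem 1.** *Consider a lag $p\ge2$, an integer $C\ge1$, and the regular expression of a ring automaton with the full-run property. For all $D\ge2$ and $n\ge p+\omega$,*
$$\overline N(n,D)=m-\min_{j\ge2}\kappa_j,$$
*where*
$$\kappa_j=C(j-2)+\max\Big(0,\ m+C-1-\lambda Dj+C\cdot\mathbf 1\big((D,j)\notin\mathcal A\big)\Big).$$

*Proof.* **Step 1: construction of a word of cost at most $\kappa_j$.** Take a full run with $j$ laps, ending in $v_{\rm out}$ if $(D,j)\in\mathcal A$. Its code word is feasible and has length $10\lambda+\lambda Dj-C\cdot\mathbf 1((D,j)\notin\mathcal A)$. It has $j-2$ letters ‘>’, so its cost is at most $C(j-2)$.

Cut this word, or pad it with ‘=’, to the length $n-p=10\lambda+m+C-1$. Each added letter adds one window, so the cost is at most $\kappa_j$.

**Step 2: optimality.** Consider a feasible word with $m$ windows and cost $\kappa$. Let it have $\varphi$ faulty windows and $g$ pieces. Let piece $i$ have $m_i$ windows, and let $R_i$ be given by Lemma 3. Then
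$$m=\varphi+\sum_i m_i,\qquad \kappa\ge\varphi+C\sum_iR_i. \tag{3}$$

*Case $g=0$.* Here $\kappa=m\ge\kappa_2$.

*Case $g=1$.* For $j=R_1+2$, Lemma 3(i) gives $\kappa_j\le CR_1+\varphi\le\kappa$.

*Case $g\ge2$.* Put $e=\lfloor\varphi/\lambda\rfloor$, so that $e\ge g-1\ge1$ by Lemma 2. Take $j=\sum_i(R_i+2)+2e$. Since $\varphi+C\le4\lambda e\le2\lambda De$, Lemma 3(i) shows that the maximum in $\kappa_j$ is $0$. Hence
$$\kappa_j=C\sum_iR_i+2C(g-1)+2Ce\le C\sum_iR_i+4C\varphi/\lambda\le\kappa. \qquad\square$$

**Corollary 1.** *Under the hypotheses of Theorem 1:*

*(i) If $n=p+10\lambda+\lambda Dj$ with $j\ge2$, then $\overline N=m-C(j-1)+C\cdot\mathbf 1\big((D,j)\in\mathcal A\big)$.*

*(ii) If $C=1$, then for all $n\ge p+\omega$,*
$$\overline N=\underbrace{m-\max\Big(0,\Big\lfloor\frac m{\lambda D}\Big\rfloor-1\Big)}_{U(n,D)}\ +\ \mathbf 1\Big(\Big(D,\frac m{\lambda D}\Big)\in\mathcal A\Big).$$

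*Proof.* (i) Here $m+C-1=\lambda Dj$, so $\kappa_j=C(j-2)+C\cdot\mathbf 1((D,j)\notin\mathcal A)$. For $i\ne j$ we have $\kappa_i\ge C(j-1)$, because $\lambda D\ge2C$.

(ii) The integers $\Lambda_j=\lambda Dj-\mathbf 1((D,j)\notin\mathcal A)$ increase strictly with $j$, and $\kappa_j=j-2+\max(0,m-\Lambda_j)$. The minimum is therefore reached at the least $j\ge2$ with $\Lambda_j\ge m$, which gives the formula. □

The term $U$ is a restart formula like the one in Example 2. The other term records the whole set $\mathcal A$.

### 3.5 Simulating a Tape

**Definition 7.** A *sweeping machine* has a finite nondeterministic control, and a tape of $h\ge0$ initially blank cells over an alphabet $\Gamma$. In each *sweep* it reads and rewrites the cells from left to right, and then reads an end marker. It *accepts* $(h,t)$ if it can accept on the end marker of sweep $t$.

A sweeping machine can simulate one step of a Turing machine per sweep, by guessing a move to the left one cell in advance and checking the guess. In one sweep it can also increment, decrement and compare numbers written with the least significant digit first.

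**Lemma 4.** *Consider a sweeping machine and let $\beta=|\Gamma|+1$. One can compute a ring automaton with the full-run property such that*
$$\mathcal A=\big\{\big(\beta^{h+1},\ (\beta+1)(h+1)(t+1)+2\big)\ :\ \text{the machine accepts }(h,t)\big\}.$$

*Proof.* A *rotation* starts from $x=k\in[1,D-1]$ and $y=0$, and has four steps.

1. Repeat “advance $y$, advance $x$” until $x$ wraps. Now $x=0$ and $y=D-k$.
2. Repeat “advance $y$, advance $x$ $\beta$ times”, ending with the round in which $y$ wraps. This takes $k$ rounds. Now $y=0$ and $x=\beta k\bmod D$, and the control has counted $a=\lfloor\beta k/D\rfloor\le\beta-1$ wraps of $x$.
3. Take $y$ around the ring $\beta-1-a$ times.
4. Choose a digit $a'\in[0,\beta-1]$ and advance $x$ $a'$ times.

Steps 1 to 3 contain exactly $\beta+1$ wraps. In the uses below, step 4 contains none.

The first move sets $k=1$. The program then rotates with $a'=0$ as long as $a=0$. When first $a\ne0$, it continues only if $a=1$ and the last move of $x$ in step 2 was a wrap, that is, only if $\beta k=D$. In that case it takes $a'=1$. So this stage succeeds exactly when $D=\beta^{h+1}$ for some $h\ge0$. It takes $h+1$ rotations and ends with $k=1$.

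Now write $k$ with $h+1$ digits in base $\beta$. A rotation removes the leading digit $a$ and appends $a'$. Let $0$ stand for the blank, $1$ for the end marker, and the other digits for the other letters of $\Gamma$. Then $k=1$ is the blank tape followed by the marker, and $h+1$ rotations simulate one sweep. The marker is always written back, so $k\ge1$ is maintained.

When the machine accepts, the program advances $x$ any number of times and then $y$ at least once, all without wrapping. The last move is $v_{\rm out}$. This can always bring the heads to $(D-1,D-1)$. The total number of wraps is $(\beta+1)(h+1)(t+1)$. Finally we enforce Property 1. □

## 4 Lower Bounds on the Error of a Formula

We first show that every formula becomes a polynomial along a suitable arithmetic progression. We apply this to closed forms in Section 4.2 and to generic formulae in Section 4.3. Section 4.4 gives the matching upper bound.

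### 4.1 Formulae along Arithmetic Progressions

Part (i) of the next lemma is essentially known [11, 12]. We give the proof because we need the estimate in (ii). The *norm* $\|A\|$ of a polynomial is the sum of the absolute values of its coefficients.

**Lemma 5.** *Consider a formula $F$ of size $s$ whose inputs are integer polynomials in a variable $\tau\in\mathbb N$.*

*(i) $\mathbb N$ splits into finitely many arithmetic progressions, on each of which $F$ is eventually a polynomial in $\tau$.*

*(ii) Suppose that all inputs and constants have degree at most $1$ and norm at most $2^B$, with $B\ge1$. Then $F$ is eventually a polynomial on the multiples of some integer $\Pi\ge1$ with $\log_2\Pi\le B\,2^{s^2+2s}$.*

*Proof.* We treat the operations in order, keeping every result eventually equal to an integer polynomial. Sums, differences and products preserve this. A comparison is eventually constant, and division by the zero polynomial gives $0$.

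Consider $\lfloor A/G\rfloor$, where $G\ne0$ has leading coefficient $c$, and let $\delta\ge1$ bound all degrees so far. Put $M=|c|^{\delta+1}$. Pseudo-division gives integer polynomials $Q$ and $H$ with
$$MA=QG+H,\qquad \deg H<\deg G,\qquad \|Q\|\le(2\|G\|)^{\delta+1}\|A\|.$$
The last bound holds because each of the $\delta+1$ steps multiplies the larger of the norms of quotient and remainder by at most $2\|G\|$.

Substitute $M\tau+r$ for $\tau$, where $0\le r<M$. The non-constant coefficients of $Q/M$ become integers. The term $H/(MG)$ is zero, or tends to $0$ with an eventually constant sign. So $\lfloor A/G\rfloor$ is eventually an integer polynomial, which differs from $Q/M$ by a constant of absolute value at most $1$.

[Proof of (i)] Follow every choice of $r$ at every division.

[Proof of (ii)] Always choose $r=0$, and let $\Pi$ be the product of the numbers $M$. After $i$ operations the degrees are at most $\delta=2^i$. Suppose that the norms are at most $2^{B_i}$, where $B_0=B$. A substitution multiplies norms by at most $M^\delta\le2^{B_i\delta(\delta+1)}$. After the next operation, of whichever kind, the norms are thus at most
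$$2^{B_i(2\delta+3)}\,2^{B_i\delta(\delta+1)}+1\le2^{8\delta^2B_i}.$$
We may therefore take $B_{i+1}=2^{2i+3}B_i$, which gives $B_s=B\,2^{s^2+2s}$. Since $\log_2M\le(\delta+1)B_i\le B_{i+1}-B_i$, we obtain $\log_2\Pi\le B_s$. □

### 4.2 Closed Forms

**Theorem 2.** *Consider a lag $p\ge2$. There is a fixed-length regular expression with the following property. If a closed form $F$ satisfies $F\ge\overline N$ for all $n\ge p+\omega$ and $\ell<u$, then for every $\varepsilon>0$ there are infinitely many $n$ for which $F-\overline N\ge n^{1-\varepsilon}$ on some domain.*

*Proof.* Take $C=1$ and the following automaton, in which $v_{\rm out}$ is unreachable and Property 1 is not enforced. Its first move advances $x$. It then alternates two phases for ever.

- *Phase A.* Repeat “advance $y$, advance $x$” until $x$ wraps. The head $y$ may not wrap.
- *Phase B.* Repeat “advance $y$, advance $x$ twice”, ending with the round in which $y$ wraps. The head $x$ may wrap only at the very last of these moves. If it does, it is advanced once more.

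Start from $x=k\in[1,D-1]$ and $y=0$. The two phases bring $y$ back to $0$, and lead to $x=2k$ if $2k<D$ and to $x=1$ if $2k=D$. They block if $2k>D$. So if $D$ is a power of two, the run from $(0,0)$ is infinite.

Suppose that $D$ is not a power of two. From any vertex and any positions, a run blocks or executes a whole Phase B within $O(D)$ moves. After that phase, $y=0$ and $x\ge1$. The run then returns to $x=1$ at most once, so it blocks within $O(\log D)$ phases. Hence, for large $D$, no run has $T=D^2$ vertices.

Fix an integer $e>3+3/\varepsilon$. Use the domain $[1,D]$, and choose $n$ such that $m=\lambda D^e$.

*Case (a): $D$ is a power of two.* Cut the code word of a long run from $(0,0)$ after $m$ windows. It has at most $D^e+4$ marks, and hence at most $D^{e-1}+2$ wraps. So
$$\overline N\ge m-D^{e-1}-2 .$$

*Case (b): $D$ is large and not a power of two.* Put $\theta=\lambda DT/(T+1)$, so that $\theta\ge\lambda$. By (3), Lemma 3(ii) and Lemma 2, every feasible word has cost at least
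$$\varphi+\frac{m-\varphi}\theta-4g\ \ge\ \frac m\theta-4+\varphi\Big(1-\frac1\theta-\frac4\lambda\Big)\ \ge\ \frac m\theta-4 .$$
So
$$\overline N\le m-D^{e-1}-D^{e-3}+4 .$$

Apply Lemma 5(i) with $\tau=D$, and choose a progression that contains infinitely many powers of two. On it, $F-(m-D^{e-1}-2)$ is eventually a polynomial. By Case (a), this polynomial is non-negative at arbitrarily large points, so it is eventually non-negative.

The progression also contains infinitely many $D$ of Case (b). For the large ones, $F-\overline N\ge D^{e-3}-6$. This is at least $n^{1-\varepsilon}$, since $n=\Theta(D^e)$ and $e\varepsilon>3$. □

### 4.3 Generic Formulae

A characteristic could record whether $D$ is a power of two, and so escape Theorem 2. The next theorem covers this possibility: the formula and all its constants may be chosen separately for each domain.

**Theorem 3.** *Consider a lag $p\ge2$ and $\varepsilon>0$. There is an integer $\gamma$ such that, for every $C\ge1$, some fixed-length regular expression of width $\gamma C$ has the following property for infinitely many $D$. Let $F(n)$ be a formula of size $s$ whose constants have absolute value at most $2^B$, with $B\ge1$. If*
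$$\overline N(n,D)\le F(n)<\overline N(n,D)+C\quad\text{for all large }n,$$
*then $B\,2^{s^2+2s}\ge D^{1/2-\varepsilon}$.*

*Proof.* Choose $b\ge2$ with $\log b/\log(b^2+1)>1/2-\varepsilon$. Consider a sweeping machine with two tracks of digits in base $b$, so that $\beta=b^2+1$.

The first sweep guesses a number $q\ge2$ on one track, and sets a counter to $1$ on the other. Each later sweep resets the counter to $1$ if it was equal to $q$, and increments it otherwise. The machine may accept after any sweep that leaves the counter equal to $q$. Thus it accepts $(h,t)$ exactly when $t$ has a divisor in $[2,b^h-1]$.

Apply Lemma 4 and Definition 6. The width is $\gamma C$, where $\gamma=10p\,4^{\nu+1}+1$. Take $h$ large and put
$$D=\beta^{h+1},\qquad t=1+\tau,\qquad j=(\beta+1)(h+1)(t+1)+2,\qquad n=p+10\lambda+\lambda Dj .$$
Then $n$ is a polynomial of degree $1$ in $\tau$, of norm $2^{O(h)}$. The implied constants depend only on $p$, $\varepsilon$ and $C$. By Lemma 5(ii), there is $\Pi$ with
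$$\log_2\Pi\le O(h)\,B\,2^{s^2+2s}$$
such that $E=F(n)-m+C(j-1)$ is eventually a polynomial on the multiples $\tau$ of $\Pi$.

By Corollary 1(i), for large $\tau$ the value $E$ lies in $[C,2C-1]$ if $(h,t)$ is accepted, and in $[0,C-1]$ otherwise. A bounded polynomial is constant. So the pairs $(h,1+\tau)$, for large multiples $\tau$ of $\Pi$, are either all accepted or all rejected. Those with $\tau$ divisible by $(b^h)!$ are rejected, and hence all are.

It follows that every prime $q<b^h$ divides $\Pi$. Otherwise $q$ would divide $1+\tau$ for arbitrarily large multiples $\tau$ of $\Pi$. By Chebyshev's estimate, the product of the primes below $z$ is $2^{\Omega(z)}$. Therefore
$$B\,2^{s^2+2s}=\Omega(b^h/h). \tag{4}$$
By the choice of $b$, this exceeds $D^{1/2-\varepsilon}$ for large $h$. □

A generic formula has a fixed size. To be sharp, or merely to have an error below $\omega/\gamma$, it therefore needs characteristics of $\Omega(D^{1/2-\varepsilon})$ bits on these domains $[1,D]$.

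### 4.4 A Matching Upper Bound

An error proportional to $\omega$ is attainable with two small characteristics. The proof is the standard argument by cycles of maximum mean [13]; related arguments appear in [3].

**Proposition 1.** *Consider a lag $p\ge1$, a fixed-length regular expression of width $\omega$, and a domain size $D$. There is a fraction $\rho\in[0,1]$ with denominator at most $D^{\omega+p-1}$ such that, for all $n\ge p+\omega$,*
$$\overline N\le\lfloor\rho n\rfloor\le\overline N+\omega+p-1 .$$

*Proof.* Take the digraph whose vertices are the tuples of $\omega+p-1$ values. Each tuple of $\omega+p$ values is an arc from its prefix to its suffix. This arc has weight $1$ if its signature is in $\mathcal L_\sigma$, and weight $0$ otherwise. Let $\rho$ be the largest mean weight of a simple cycle.

A time series, read cyclically, is a closed walk with $n$ arcs. Hence $\overline N\le\rho n$. The walks with $m$ arcs along an optimal cycle have average weight $\rho m$, and each is a time series of length $n$. Hence $\overline N\ge\rho m\ge\rho n-(\omega+p-1)$. □

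## 5 Checking and Computing Bounds

In [1], sharpness follows from properties of $\sigma$ that are sufficient conditions. We now show that for $p\ge2$ no decidable property is both necessary and sufficient for a sharp closed form to exist. Bounds are understood over all $n\ge p+\omega$ and $\ell<u$.

**Theorem 4.** *Consider a lag $p\ge2$. The following questions about a fixed-length regular expression are undecidable:*

*(i) Is a given closed form a valid upper bound?*

*(ii) Is a given closed form the sharp upper bound?*

*(iii) Does the sharp upper bound have a closed form?*

*Questions (i) and (ii) remain undecidable for closed forms of the shape $U$ in Corollary 1.*

*Proof.* Consider a deterministic Turing machine $Z$ with a one-way infinite tape. Build a sweeping machine that simulates $Z$ on the blank tape, one step per sweep, and blocks if it runs out of cells. If $Z$ halts, the sweeping machine erases its tape and continues as the machine in the proof of Theorem 3, with $b=2$. Apply Lemma 4 and Definition 6 with $C=1$.

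*Case (a): $Z$ does not halt.* Then $\mathcal A=\emptyset$, so $\overline N=U$ by Corollary 1(ii). All three answers are positive.

*Case (b): $Z$ halts.* There is a constant $t_0$ such that, for large $h$, the pair $(h,t)$ is accepted exactly when $t>t_0$ and $t-t_0$ has a divisor in $[2,2^h-1]$. Hence $\mathcal A\ne\emptyset$, and $U$ is not a valid bound.

Moreover, the proof of (4) applies with $t=t_0+1+\tau$. A sharp formula on the domain $[1,\beta^{h+1}]$ therefore satisfies $B\,2^{s^2+2s}=\Omega(2^h/h)$. A closed form has constant $s$ and $B=O(h)$ on this domain, so no closed form is sharp. All three answers are negative. □

The last theorem does not depend on the operations allowed in a formula.

**Theorem 5.** *Consider a lag $p\ge2$. There is one fixed-length regular expression for which it is PSPACE-complete to decide whether $\overline N(n,D)\ge N$, with $n$, $D$ and $N$ written in binary.*

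*Proof.* For membership, guess the series value by value, storing only the last $\omega+p$ values and two binary counters. Then apply Savitch's theorem.

For hardness, take a PSPACE-complete binary language decided by a deterministic machine within its input cells. Such a language exists by padding. For some integer $b\ge2$, the machine halts in fewer than $b^h$ steps on inputs of length $h\ge1$.

Build a sweeping machine with three tracks, holding a binary number $z$, a work tape, and a clock in base $b$. It works in three stages.

1. The first sweep guesses $z$ and copies its $h$ digits to the work tape.
2. The next $b^h$ sweeps, counted by the clock until it overflows, run the simulation. The machine then blocks unless the simulation has accepted.
3. Each further sweep decrements $z$. The machine accepts in the sweep in which $z$ underflows.

So, for $0\le z<2^h$, the pair $(h,b^h+z+2)$ is accepted exactly when the $h$-digit word of $z$ is in the language.

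Apply Lemma 4 and Definition 6 with $C=1$. From an input word, compute the corresponding $D$ and $j$, and put $n=p+10\lambda+\lambda Dj$. These numbers have $O(h)$ bits and are computable in polynomial time. By Corollary 1(i), the word is in the language if and only if $\overline N(n,D)\ge m-j+2$. □

## 6 Synthesis

Table 1 summarises the results for a fixed lag $p\ge2$. Each row refers to the worst case over fixed-length regular expressions.

| Form of the upper bound | What can be achieved | Source |
|---|---|---|
| Closed form in $n,\ell,u$ | Error at least $n^{1-\varepsilon}$ infinitely often | Theorem 2 |
| Generic formula, characteristics of $O(\log D)$ bits for each $\sigma$ | Error $\Theta(\omega)$ | Theorem 3, Proposition 1 |
| Sharp generic formula | Needs characteristics of $\Omega(D^{1/2-\varepsilon})$ bits for infinitely many $D$ | Theorem 3 |
| Sharp closed form chosen for each $\sigma$ | Existence and correctness are undecidable | Theorem 4 |
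| Any algorithm for the sharp bound | Must solve a PSPACE-complete problem | Theorem 5 |

*Table 1. Limits on upper bounds for $\mathrm{NB}\_\sigma$ with lag $p\ge2$.*

The results transfer directly to two related settings.

- **Lower bounds on the number of occurrences.** Replace $\mathcal L_\sigma$ by its complement among the words of length $\omega$. The sharp lower bound for the new expression is $m-\overline N$.
- **Ordinal patterns.** Let the $i$-th letter of the signature be the order type, ties included, of $\langle X_i,X_{i+1},X_{i+2}\rangle$. This type determines the letter of lag $2$. Replacing each letter of $\sigma$ by the disjunction of the order types that induce it leaves the number of occurrences unchanged.

## 7 Conclusion

The formula of [1] for the number of occurrences counts the restarts of one series. We have shown that the restarts of two interleaved series already encode arbitrary computations, even for a finite set of words of equal length. For every fixed lag $p\ge2$, characteristics of logarithmic size still determine the bound for a fixed-length pattern up to an error proportional to its width. In the worst case, no generic formula with such characteristics does better.

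Our regular expressions are very large, so sharp generic formulae may well exist for small or structured patterns with a lag. By Theorem 4, no decidable hypothesis can capture exactly those fixed-length patterns that have a sharp closed form.
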